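# Massive Activations Are Necessary at Attention Sinks: Two-Sided Jacobian Bounds for Wide Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Massive activations are thought to limit the token mixing caused by attention sinks. Wang & Lin (2026) support this view with an upper bound on the Jacobian of one self-attention layer. We prove upper and lower bounds for the end-to-end Jacobian of a pre-norm Transformer, including multiple heads, feed-forward layers and the derivative of Softmax. Start from any bounded weights and perturb them slightly at random. At fixed depth and large width, every block of the Jacobian is then comparable to the corresponding entry of an attention rollout weighted by inverse hidden-state norms. A single event of high probability covers all inputs, sequence lengths and masks. As a consequence, a bounded Jacobian forces a sink among $T$ tokens to have root mean square of order at least $\sqrt T$, in every layer where it is a sink. The comparison holds up to depth of order $\log d$ at width $d$, and we show that this order is optimal.

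## 1. Introduction

Trained language models send much of their attention to a few *sink* tokens (Xiao et al., 2023; Gu et al., 2024). The same tokens carry *massive activations*, which give their hidden states unusually large norms (Sun et al., 2024).

Wang & Lin (2026) explain this co-occurrence through token mixing. Suppose every token gives weight between $1-\varepsilon'$ and $1-\varepsilon$ to the first token. Their Theorem 4.1 bounds the sensitivity of one unmasked attention layer to that token by

$$1+\frac{K_1\sqrt T(1-\varepsilon)+K_2\varepsilon'}{\|h_1\|},$$

and gives a similar bound for other tokens, with $\varepsilon'/\sqrt{T-1}$ in place of $\sqrt T(1-\varepsilon)$. A large norm therefore suffices to offset the factor $\sqrt T$.

An upper bound cannot show that a large norm is *needed*. Even a lower bound for one layer would leave the question open for the network. Earlier layers could erase a perturbation before it reaches that layer, and later layers could cancel its effect. We show that in wide networks, both require exceptional weights.

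Our contributions are as follows:

- We prove two-sided bounds for every submatrix of token blocks of the end-to-end Jacobian, uniformly over inputs and attention patterns (Theorem 4.1).
- We obtain two-sided, multi-layer versions of both estimates of Wang & Lin, and prove that massive activations are necessary for any number of sinks (Corollaries 4.2 and 4.3).
- We show that the random perturbation cannot be omitted, and that the depth range cannot be extended beyond order $\log d$ (Proposition 4.4).

## 2. Related Works

**Attention sinks and massive activations.** Barbero et al. (2025) proposed that sinks prevent over-mixing, and Wang & Lin (2026) added the role of RMSNorm. Chen et al. (2026) studied the same mechanism in backpropagation. They bound the second moment of the value gradient of one head from both sides, under a statistical model of the upstream gradients. Their condition on the hidden-state norm is a sufficient one.

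**Jacobian bounds.** Kim et al. (2021) computed the Jacobian of self-attention. Castin et al. (2024) proved a Lipschitz bound of order $\sqrt T$ and exhibited inputs attaining this order for moderate $T$. Yudin et al. (2025) and Emadi (2026) gave upper bounds that depend on the attention distribution. Emadi notes that, because of cancellation, the residual expansion does not give an end-to-end lower bound.

**Attention rollout.** Rollout was introduced by Abnar & Zuidema (2020). Theorem 3.2 of Barbero et al. (2025) bounds end-to-end Jacobian blocks above by $C^L$ times a rollout, leaving out normalization and the derivative of Softmax. Maiorca et al. (2026) relate marginal attention to the Jacobian, and pass to several layers by assuming that multi-hop paths spread evenly. For graph networks, Xu et al. (2018) identify expected influence with a random walk, assuming that all paths are activated with equal probability. We make no such assumption on paths. We use the path expansion of Dong et al. (2021) and Elhage et al. (2021), within the smoothed-analysis framework of Spielman & Teng (2004). The new ingredient is one linear functional that is positive on all paths at once.

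## 3. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Inequalities between $T\times T$ matrices are entrywise. Products over layers have later layers on the left.

**Transformer blocks.** The network has $L$ blocks, width $d$ and $H$ heads of dimension $d/H$. It may be any run of consecutive blocks in a larger model. RMSNorm is $\mathrm{LN}(h)=h/\rho(h)$, where $\rho(h)=(\|h\|^2/d+\epsilon_0)^{1/2}$ and $\epsilon_0\ge0$. If $\epsilon_0=0$, we consider inputs whose hidden states are nonzero. Gains are absorbed into the weights.

With $x_s=\mathrm{LN}(h_s^{\ell-1})$, block $\ell$ computes

$$y_t=h_t^{\ell-1}+\sum_{a=1}^H O_a^\ell V_a^\ell\sum_{s=1}^T A^{\ell,a}_{ts}x_s,\qquad h_t^\ell=y_t+B^\ell\phi\big(C_1^\ell\mathrm{LN}(y_t),\,C_2^\ell\mathrm{LN}(y_t)\big).$$

The $V_a^\ell$ are the row blocks of $V^\ell\in\mathbb R^{d\times d}$, and the $O_a^\ell$ are the column blocks of $O^\ell\in\mathbb R^{d\times d}$. The feed-forward network (FFN) has $m$ neurons and applies a $C^1$ function $\phi:\mathbb R^2\to\mathbb R$ coordinatewise. This covers GELU and SwiGLU.

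**MHSA layers.** In multi-head self-attention, row $t$ of $A^{\ell,a}$ is the Softmax of the logits

$$\tfrac1d\,x_t^\top Q^{\ell,a}_{ts}x_s+b^{\ell,a}_{ts},\qquad \|Q^{\ell,a}_{ts}\|\le\beta,\quad b^{\ell,a}_{ts}\in\mathbb R\cup\{-\infty\},$$

with at least one finite logit in each row. This covers rotary embeddings, positional biases and arbitrary masks. The parameter $\beta$ bounds the content part of each logit.

**Perturbed weights.** Fix $w\ge1$ and $\sigma\in(0,1]$, and let $m\le wd$. Start from arbitrary matrices $V^\ell,O^\ell,B^\ell,C_1^\ell,C_2^\ell$ of norm at most $w$. Add independent $N(0,\sigma^2/d)$ variables to the entries of each $V^\ell$, $O^\ell$ and $B^\ell$. Throughout,

$$\kappa=100Hw^3/\sigma,\qquad K=\kappa^{14}.$$

## 4. Theoretical Analysis

We measure mixing by the Jacobian $J$ with blocks $J_{tj}=\partial h_t^L/\partial h_j^0$. For $\mathcal I,\mathcal I'\subseteq[T]$, a subscript $\mathcal I,\mathcal I'$ keeps the output tokens in $\mathcal I$ and the input tokens in $\mathcal I'$.

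### 4.1. Main Results

All of the following quantities are read from the forward pass of the perturbed network. Put $\rho_s^\ell=\rho(h_s^{\ell-1})$, $D^\ell=\mathrm{diag}(1/\rho_s^\ell)$ and $P^\ell=\sum_aA^{\ell,a}$. The **norm-weighted rollout** is

$$R=\prod_{\ell=1}^L(I+P^\ell D^\ell).$$

Two further effects enter the error term. The variation of Softmax is measured by

$$S^\ell_{ts}=\sum_a\Big[A^{\ell,a}_{ts}(1-A^{\ell,a}_{ts})+\delta_{ts}\sum_uA^{\ell,a}_{tu}(1-A^{\ell,a}_{tu})\Big].$$

For the FFN, the *slopes* at token $t$ are the $2m$ partial derivatives of $\phi$ at its neurons, divided by $\rho(y_t)$. Let $f_t^\ell$ be the sum of $(|\gamma|-w)_+$ over these slopes $\gamma$, and let $f^\ell=\max_tf_t^\ell$. Thus $f^\ell=0$ when all slopes lie in $[-w,w]$, but steeper neurons are allowed. Define

$$\bar R=\prod_{\ell=1}^L\big(I+\mathrm{diag}(f_t^\ell)\big)\big(I+(P^\ell+\beta S^\ell)D^\ell\big),\qquad \Gamma=(1+H\beta)^L\prod_{\ell=1}^L(1+f^\ell).$$

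**Theorem 4.1.** *With probability at least $1-6Le^{-d/2}$ over the perturbation, the following holds simultaneously for every $T$, every input, every choice of $Q$ and $b$, and all nonempty $\mathcal I,\mathcal I'\subseteq[T]$:*

$$K^{-L}\|R_{\mathcal I,\mathcal I'}\|-\frac{K^L}{d}\|\bar R_{\mathcal I,\mathcal I'}\|\ \le\ \|J_{\mathcal I,\mathcal I'}\|\ \le\ K^L\|\bar R_{\mathcal I,\mathcal I'}\|.\tag{1}$$

*On the same event, whenever*

$$\text{all }\rho_s^\ell\ge1\quad\text{and}\quad d\ge2K^{2L}\Gamma,\tag{W}$$

*we have*

$$\tfrac12K^{-L}\|R_{\mathcal I,\mathcal I'}\|\le\|J_{\mathcal I,\mathcal I'}\|\le K^L\Gamma\,\|R_{\mathcal I,\mathcal I'}\|,\tag{2}$$

$$\tfrac12K^{-L}R_{tj}\le\tfrac1d\|J_{tj}\|_*\le2K^LR_{tj}\qquad\text{for all }t,j.\tag{3}$$

**Meaning of the theorem.** Appendix A discusses the assumptions and gives all proofs.

- By (3), the rollout determines the mean singular value of every block, up to factors independent of $T$, $d$, $\beta$ and the input.
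- The input and the query-key weights may be chosen adversarially after the perturbation is drawn.
- The upper bounds use no randomness. They hold whenever $V^\ell,O^\ell,B^\ell$ have norm at most $4w$.

**Comparison with the one-layer bound.** For one attention layer with arbitrary weights, let $\omega=\max_a\|O_aV_a\|$. Formula (7) in the appendix gives

$$\Big\|\frac{\partial(y_1,\dots,y_T)}{\partial h_j}\Big\|\le1+\frac{\omega}{\rho_j}\,\|(P+2\beta S)e_j\|.\tag{4}$$

Under the sink hypothesis of Wang & Lin, the second term is at most

$$\frac{H\omega}{\rho_1}\Big[\sqrt T(1-\varepsilon)(1+2\beta\varepsilon')+4\beta\varepsilon'\Big]\quad(j=1),\qquad \frac{H\omega\varepsilon'}{\rho_j}\Big[\frac{\sqrt2(1+2\beta)}{\sqrt{T-1}}+4\beta\Big]\quad(j\ne1).$$

The case $j\ne1$ uses equal non-sink weights within each row, as their proof does. That proof also absorbs $\|[x_1,\dots,x_T]\|^2$ into $K_2$, and this quantity is at least $T$ for unit gains and $\epsilon_0=0$. Bound (4) needs no assumption on the attention pattern and displays all dependence on $T$.

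### 4.2. Consequences for Massive Activations

In this subsection we work on the event of Theorem 4.1 and assume (W). Let $\mathrm{Mix}_j=\|J_{[T]\setminus\{j\},\{j\}}\|$ be the end-to-end influence of token $j$ on the other tokens.

**Corollary 4.2.** *Suppose $\alpha_\ell\le P^\ell_{tj}\le\alpha'_\ell$ for all $t\ne j$ and all $\ell$. Then*

$$\tfrac12K^{-L}\sqrt{T-1}\sum_{\ell}\frac{\alpha_\ell}{\rho_j^\ell}\ \le\ \mathrm{Mix}_j\ \le\ K^{2L}\Gamma\sqrt{T-1}\sum_\ell\frac{\alpha'_\ell}{\rho_j^\ell}.$$

*If every attention row gives weight at least $1-\varepsilon'$ to token $j$, then $\Gamma$ in the upper bound may be replaced by $\Gamma'=(1+\beta\varepsilon')^L\prod_\ell(1+f^\ell)$.*

**Sink and non-sink tokens.** Suppose the attention pattern of Wang & Lin holds in every layer. For the sink we may take $\alpha_\ell=H(1-\varepsilon')$ and $\alpha'_\ell=H(1-\varepsilon)$. For the other tokens we may take $H\varepsilon/(T-1)$ and $H\varepsilon'/(T-1)$. At fixed $\varepsilon,\varepsilon'$, and up to the factors displayed in the corollary, the two influences are

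$$\sqrt T\sum_\ell\frac1{\rho_1^\ell}\qquad\text{and}\qquad\frac1{\sqrt T}\sum_\ell\frac1{\rho_j^\ell}.$$

A single sink layer without massive activations therefore produces a factor $\sqrt T$ at the output.

**Corollary 4.3.** *(a) Suppose $\|J\|\le\tau$. If a set $\mathcal I$ of tokens receives average attention $\alpha=\frac1T\sum_t\sum_{j\in\mathcal I}P_{tj}^\ell$ in layer $\ell$, then*

$$\sum_{j\in\mathcal I}(\rho_j^\ell)^2\ge\frac{\alpha^2T}{4K^{2L}\tau^2}.$$

*(b) If $(\rho_j^\ell)^2\ge\sum_tP_{tj}^\ell$ for all $j$ and $\ell$, then $\|J\|\le K^{2L}\Gamma$.*

**Several sinks.** Part (a) needs only one head with a sink on average, which is what the metric of Gu et al. (2024) detects. Spreading attention over $n$ sinks does not reduce the required total squared norm: one of them must still have $\rho$ of order at least $\sqrt{T/n}$. Part (b) gives a sufficient rule at the same scale. Each token's mean square should be at least the total attention it receives.

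### 4.3. Sharpness of the Assumptions

**Proposition 4.4.** *(a) For every even $d$, there are unperturbed value and output weights of norm one, with $H=1$ and $L=2$, such that every attention matrix occurs in both layers at an input where $J=I$.*

*(b) There is an absolute constant $H_0$ with the following property. Let $H=H_0$, $w=\sqrt{H_0}$, $\sigma\le1/2000$, $d=pH_0$ with $p\ge2$, and $L\ge2\log_2d+1$. For suitable starting weights, with probability at least $1-2Le^{-d/2}$, there are an input and causal biases $b$ for which all $\rho_s^\ell\ge1$ and $\Gamma=1$, but*

$$R_{tj}>0\quad\text{and}\quad J_{tj}=0\qquad\text{for some }t>j.$$

For fixed $H,w,\sigma$ and $\Gamma=1$, condition (W) permits $L\le c\log d$. By part (b), no uniform lower bound by a positive multiple of $R$ can extend beyond this order.

## 5. Conclusion

In wide pre-norm Transformers with slightly perturbed weights, attention and hidden-state norms determine end-to-end mixing from both sides. Within this regime, massive activations at attention sinks are necessary for a bounded Jacobian.

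The results concern scaling. The constant $K$ is not optimized, and (W) is far from holding numerically in current language models. The two spectral bounds also differ by the factor $\Gamma$, which is absent from (3). We do not analyze whether training favors a small Jacobian.

# A. Proofs

## A.1. Preliminaries

For matrices of equal size, put $\langle U,M\rangle=\mathrm{tr}(U^\top M)/d$. For $d\times d$ matrices,

$$|\langle U,M\rangle|\le\|U\|\|M\|_*/d\le\|U\|\|M\|.$$

We use two Gaussian estimates.

**(G1)** A $p\times n$ matrix of independent standard Gaussians has norm at most $\sqrt p+\sqrt n+r$ with probability at least $1-e^{-r^2/2}$ (Davidson & Szarek, 2001). Write each perturbation as $\sigma G$ and take $r=\sqrt d$. Then $\|G\|\le3$ for a square matrix and $\|G\|\le3w$ for $B^\ell$, each with probability at least $1-e^{-d/2}$. On these events the perturbed matrices have norm at most $4w$.

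**(G2)** For a standard Gaussian vector $\xi$, a symmetric matrix $\Sigma$ and $u>0$,

$$\Pr\big(|\xi^\top\Sigma\xi-\mathrm{tr}\,\Sigma|>2\|\Sigma\|_F\sqrt u+2\|\Sigma\|u\big)\le2e^{-u}.$$

As in Laurent & Massart (2000), this follows by diagonalizing $\Sigma$ and applying Chernoff's bound with $\log\mathbb Ee^{\lambda(\xi_1^2-1)}\le\lambda^2/(1-2|\lambda|)$ for $|\lambda|<1/2$.

We also need finite families of matrices that do not depend on the input. Let $W_0^\ell=I$, let $W_a^\ell=O_a^\ell V_a^\ell$ for $a\ge1$, and put

$$\mathcal F^\ell=\{\mathrm{diag}(\gamma)C_1^\ell+\mathrm{diag}(\gamma')C_2^\ell:\gamma,\gamma'\in\{-w,w\}^m\}.$$

Starting from $\mathcal M_0=\{I\}$, define

$$\mathcal M_{\ell-1/2}=\{W_a^\ell M:0\le a\le H,\ M\in\mathcal M_{\ell-1}\},\qquad \mathcal M_\ell=\{(I+B^\ell F)M:F\in\mathcal F^\ell,\ M\in\mathcal M_{\ell-1/2}\}.$$

Each family has at most $n_*=((H+1)4^m)^L$ members, counted with multiplicity.

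## A.2. Discussion on the Assumptions in Theorem 4.1

The starting weights may be trained weights, and they need no rank assumption. The condition $\rho_s^\ell\ge1$ fixes a scale and is not needed for (1).

The length $T$ does not appear in (W). Without positional biases, however, a row with $T$ visible tokens has entries at most $e^{2\beta}/T$, so a sink of fixed strength requires $\beta\ge\frac12\log T-O(1)$. If $\beta=O(\log T)$ and the $f^\ell$ are bounded, then $\Gamma$ is polylogarithmic in $T$ at fixed depth. Condition (W) then allows lengths up to $\exp(c\,d^{1/L})$.

## A.3. Proof of Theorem 4.1

We use two lemmas proved below. On the norm events in (G1), Lemma A.1 gives

$$J_{tj}=R_{tj}M_{tj}+E_{tj},\quad M_{tj}\in\mathrm{conv}\,\mathcal M_L,\quad \|M_{tj}\|\le K^L,\quad \max\{\|E_{tj}\|_*,\|J_{tj}\|\}\le K^L\bar R_{tj}.\tag{5}$$

The norm of a block matrix is at most the norm of the matrix of its block norms. The spectral norm is also monotone on nonnegative matrices. This proves the upper bound in (1).

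If $d<K^L$, the lower bound in (1) is nonpositive because $R\le\bar R$, and (W) fails. So assume $d\ge K^L$. With the stated probability, Lemma A.2 provides the norm events and a matrix $U$ such that $\|U\|\le1$ and $\langle U,M\rangle\ge K^{-L}$ on $\mathcal M_L$. This event does not involve $T$, $Q$, $b$ or the input. By (5),

$$\langle U,J_{tj}\rangle\ge K^{-L}R_{tj}-K^L\bar R_{tj}/d.\tag{6}$$

Since $R$ is nonnegative, there are nonnegative unit vectors $p,q$ with $p^\top R_{\mathcal I,\mathcal I'}q=\|R_{\mathcal I,\mathcal I'}\|$. Then

$$\|J_{\mathcal I,\mathcal I'}\|\ge\Big\|\sum_{t,j}p_tq_jJ_{tj}\Big\|\ge\sum_{t,j}p_tq_j\langle U,J_{tj}\rangle,$$

and (6) gives the lower bound in (1).

Now assume (W). We have $S^\ell\le P^\ell+HI$ and $D^\ell\le I$, so

$$I+(P^\ell+\beta S^\ell)D^\ell\le(1+H\beta)(I+P^\ell D^\ell).$$

Hence $\bar R\le\Gamma R$ and $K^L\bar R/d\le\frac12K^{-L}R$. Thus (1) implies (2), and (6) implies the lower bound in (3). Finally, (5) gives

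$$\|J_{tj}\|_*/d\le K^L(1+\Gamma/d)R_{tj}\le2K^LR_{tj}.\qquad\square$$

## A.4. Proof of Lemma A.1

**Lemma A.1.** *If all $V^\ell,O^\ell,B^\ell$ have norm at most $4w$, then (5) holds for every input.*

*Proof.* With $x=\mathrm{LN}(h)$, the derivative of RMSNorm is $\Pi_x/\rho(h)$, where $\Pi_x=I-xx^\top/d$. Since $\|x\|\le\sqrt d$, we have $\|\Pi_x\|\le1$ and $\|I-\Pi_x\|_*\le1$. We drop the layer index.

*Self-attention.* Let $\bar x_t^a=\sum_uA^a_{tu}x_u$. Differentiation gives

$$\frac{\partial y_t}{\partial h_s}=\delta_{ts}I+\frac1{\rho_s}\sum_{a=1}^HW_a\big(A^a_{ts}I+\Xi^a_{ts}\big)\Pi_{x_s},\qquad \sum_a\|\Xi_{ts}^a\|_*\le2\beta S_{ts},\tag{7}$$

where

$$\Xi_{ts}^a=\frac1dA^a_{ts}(x_s-\bar x_t^a)\,x_t^\top Q^a_{ts}+\frac{\delta_{ts}}d\sum_uA^a_{tu}(x_u-\bar x_t^a)(Q^a_{tu}x_u)^\top.$$

The inequality in (7) holds because each summand has rank at most one and $\|x_u-\bar x_t^a\|\le2\sqrt d\,(1-A^a_{tu})$.

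Put $N=I+PD$ and $\bar N=I+(P+\beta S)D$. We can write

$$\delta_{ts}I+\rho_s^{-1}\sum_aA^a_{ts}W_a=N_{ts}\Theta_{ts},\qquad\Theta_{ts}\in\mathrm{conv}\{W_0,\dots,W_H\}.$$

Since $\|W_a\|\le16w^2$, the rest of the block (7) has nuclear norm at most

$$16w^2(P+2\beta S)_{ts}/\rho_s\le32w^2\bar N_{ts}.$$

*FFN.* Its Jacobian is block diagonal, with blocks $I+B\tilde F_t\Pi_{\mathrm{LN}(y_t)}$. Here $\tilde F_t=\mathrm{diag}(\gamma)C_1+\mathrm{diag}(\gamma')C_2$, and $\gamma,\gamma'$ are the slopes. Clip the slopes to $[-w,w]$ to obtain $F_t\in\mathrm{conv}\,\mathcal F$. Then $\|F_t\|\le2w^2$ and $\|\tilde F_t-F_t\|_*\le wf_t$.

The block therefore equals $\Theta_{tt}=I+BF_t$ plus a remainder of nuclear norm at most

$$4w(2w^2+wf_t)\le8w^3(1+f_t).$$

For this sublayer put $N=I$ and $\bar N=I+\mathrm{diag}(f_t)$.

*Composition.* In each of the $2L$ sublayers, the blocks now have the form $N_{ts}\Theta_{ts}+E'_{ts}$, with

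$$0\le N\le\bar N,\qquad\|\Theta_{ts}\|\le16w^3,\qquad\|E'_{ts}\|_*\le32w^3\bar N_{ts}.$$

The product of the matrices $N$ is $R$, and the product of the matrices $\bar N$ is $\bar R$. Expand $J_{tj}$ over token paths. The terms with no factor $E'$ are elements of $\mathrm{conv}\,\mathcal M_L$ times nonnegative coefficients whose sum is $R_{tj}$. They give $R_{tj}M_{tj}$, and every element of $\mathrm{conv}\,\mathcal M_L$ has norm at most $(16w^3)^{2L}\le K^L$.

In every other term, bound one factor $E'$ in nuclear norm and all other factors in spectral norm. Summing gives

$$\|E_{tj}\|_*\le(48w^3)^{2L}\bar R_{tj}\le K^L\bar R_{tj}.$$

Bounding every term of the expansion in spectral norm gives the same estimate for $\|J_{tj}\|$. $\square$

## A.5. Proof of Lemma A.2

**Lemma A.2.** *Let $d\ge K^L$. With probability at least $1-6Le^{-d/2}$, all norm events in (G1) hold and there is $U\in\mathbb R^{d\times d}$ with $\|U\|\le1$ and $\langle U,M\rangle\ge K^{-L}$ for all $M\in\mathcal M_L$.*

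*Proof.* The idea is that the noise in a matrix $W$ lets us read prescribed linear functionals of both $M$ and $Z$ from the sum $M+WZ$.

*Step 1: one perturbed matrix.* Let $W=\bar W+\sigma G\in\mathbb R^{p\times n}$, where $d/H\le p\le d$, $\|\bar W\|\le w$, and $G$ has independent $N(0,1/d)$ entries. Fix $U,M\in\mathbb R^{p\times d}$ and $Y,Z\in\mathbb R^{n\times d}$ with $\|U\|,\|Y\|\le\mu$ and $\|M\|,\|Z\|\le\nu$. Set

$$\Delta=\frac dp(Y-\bar W^\top U),\qquad U'=U+\sigma^{-1}G\Delta.$$

Note that $U'$ does not depend on $(M,Z)$. We have $\|\Delta\|\le2Hw\mu$, so $\|U'\|\le\kappa\mu$ when $\|G\|\le3w$. We claim that for $0<u\le d^2$, with probability at least $1-4e^{-u}$,

$$\big|\langle U',M+WZ\rangle-\langle U,M\rangle-\langle Y,Z\rangle\big|\le\kappa\mu\nu\sqrt u/d.\tag{8}$$

To see this, put $\Lambda=\sigma UZ^\top+\sigma^{-1}(M+\bar WZ)\Delta^\top$ and expand:

$$\langle U',M+WZ\rangle=\langle U,M+\bar WZ\rangle+\tfrac1d\mathrm{tr}(G^\top\Lambda)+\langle G\Delta,GZ\rangle.$$

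The middle term is a centered Gaussian of variance $\|\Lambda\|_F^2/d^3\le\|\Lambda\|^2/d^2$, and $\|\Lambda\|\le5Hw^2\mu\nu/\sigma$. Its absolute value exceeds $\sqrt{2u}\,\|\Lambda\|/d$ with probability at most $2e^{-u}$.

The last term has mean

$$(p/d)\langle\Delta,Z\rangle=\langle Y,Z\rangle-\langle U,\bar WZ\rangle.$$

It is a quadratic form in the standard Gaussian entries of $\sqrt d\,G$, with matrix $\Sigma=d^{-2}I_p\otimes\frac12(Z\Delta^\top+\Delta Z^\top)$. Since $Z\Delta^\top$ has rank at most $d$,

$$\|\Sigma\|_F\le\|Z\|\|\Delta\|/d,\qquad\|\Sigma\|\le\|Z\|\|\Delta\|/d^2.$$

By (G2), this term deviates from its mean by more than $8Hw\mu\nu\sqrt u/d$ with probability at most $2e^{-u}$. Adding the two deviations proves (8).

*Step 2: one block.* Reveal the perturbations in the order $V^1,O^1,B^1,V^2,\dots$. Start with $U_0=I$, for which $\langle U_0,I\rangle=1$. Given $U_{\ell-1}$, perform three updates. The symbol $\approx$ denotes equality up to one error of the form (8).

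1. **Reveal $V^\ell$.** For each head apply Step 1 to $V_a^\ell$, with $(U,Y)=(0,U_{\ell-1})$ and the test pairs $(0,M)$, $M\in\mathcal M_{\ell-1}$. This produces matrices $Y_a$ with
$$\langle Y_a,V_a^\ell M\rangle\approx\langle U_{\ell-1},M\rangle.$$
Their vertical stack is $Y=(H/\sigma)GU_{\ell-1}$, where $\sigma G$ is the perturbation of $V^\ell$. On the norm event, $\|Y\|\le\kappa\|U_{\ell-1}\|$.

2. **Reveal $O^\ell$.** Apply Step 1 with $(U_{\ell-1},Y)$. Use the test pairs $(M,0)$ and $(0,Z_{a,M})$, where $Z_{a,M}$ has $V_a^\ell M$ as its $a$-th row block and zeros elsewhere. The resulting matrix $U_{\ell-1/2}$ satisfies
$$\langle U_{\ell-1/2},M\rangle\approx\langle U_{\ell-1},M\rangle,\qquad\langle U_{\ell-1/2},W_a^\ell M\rangle\approx\langle Y_a,V_a^\ell M\rangle.$$

3. **Reveal $B^\ell$.** Apply Step 1 with $(U_{\ell-1/2},0)$ and the test pairs $(M,FM)$, for $M\in\mathcal M_{\ell-1/2}$ and $F\in\mathcal F^\ell$. The resulting matrix $U_\ell$ satisfies
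$$\langle U_\ell,(I+B^\ell F)M\rangle\approx\langle U_{\ell-1/2},M\rangle.$$

*Step 3: the union bound.* In each update, $U$, $Y$ and the test pairs depend only on matrices revealed earlier. Step 1 therefore applies conditionally. If all earlier norm events hold, we may take $\mu=\kappa^{3L-1}$ and $\nu=\kappa^{2L}$. Each update has at most $n_*$ tests. Choose

$$u=d+\log(4n_*)\le\kappa Ld\le\kappa^Ld\le d^2.$$

Including its norm event, an update fails with conditional probability at most $e^{-d}+e^{-d/2}$. So all $3L$ updates succeed with probability at least $1-6Le^{-d/2}$.

Since $\sqrt d\ge\kappa^{7L}$, each error is at most $\kappa^{5L}\kappa^{L/2}/\sqrt d\le\kappa^{-3L/2}$. Every member of $\mathcal M_L$ accumulates at most $3L$ errors. Hence

$$\langle U_L,M\rangle\ge1-3L\kappa^{-3L/2}\ge\tfrac12\qquad\text{for all }M\in\mathcal M_L.$$

As $\|U_L\|\le\kappa^{3L}$, the matrix $U=\kappa^{-3L}U_L$ has the required properties. $\square$

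## A.6. Proofs of Corollaries 4.2 and 4.3

*Corollary 4.2.* Expanding the product gives $R\ge\sum_\ell P^\ell D^\ell$, so the lower bound follows from (2).

For the upper bound, let $N_1,\dots,N_L$ be nonnegative matrices with row sums at most $r_1,\dots,r_L$. Classify paths from $j$ to $t\ne j$ by the first step at which they leave $j$. This gives

$$(N_L\cdots N_1)_{tj}\le\sum_\ell\Big(\prod_{k\ne\ell}r_k\Big)\max_{s\ne j}(N_\ell)_{sj}.\tag{9}$$

For the factors of $R$ we may take $r_k=1+H$. Thus $R_{tj}\le K^L\sum_\ell\alpha'_\ell/\rho_j^\ell$, and (2) gives the upper bound.

Under the additional sink hypothesis, $S_{sj}^\ell\le\varepsilon'P_{sj}^\ell$ for $s\ne j$. The row sums of $S^\ell$ are at most $2H(1-(1-\varepsilon')^2)\le4H\varepsilon'$. Apply (9) to the $L$ factors of $\bar R$, with $r_k=4H(1+\beta\varepsilon')(1+f^k)$. This yields $\bar R_{tj}\le(4H)^L\Gamma'\sum_\ell\alpha'_\ell/\rho_j^\ell$, and (1) finishes the proof. $\square$

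*Corollary 4.3.* For (a), the inequality $R\ge P^\ell D^\ell$ and (2) give $\|P^\ell D^\ell\|\le2K^L\tau$. Take $q_j=\rho_j^\ell$ on $\mathcal I$ and $q_j=0$ elsewhere. By Cauchy–Schwarz, $\|P^\ell D^\ell q\|^2\ge\alpha^2T$, which proves (a).

For (b), we use Schur's test. Rows of $P^\ell$ sum to $H$, so for every $q$,

$$\|P^\ell D^\ell q\|^2\le H\sum_j\Big(\sum_tP_{tj}^\ell\Big)\frac{q_j^2}{(\rho_j^\ell)^2}\le H\|q\|^2.$$

Therefore $\|R\|\le(1+\sqrt H)^L\le K^L$, and (2) applies. $\square$

## A.7. Proof of Proposition 4.4

**Part (a).** Choose $N$ of rank $d/2$ with $\|N\|=1$ and $N^2=0$. Set $V^1=V^2=N$, $O^1=I$, $O^2=-I$ and $B^\ell=0$. Realize the given attention matrix $A$ by $Q=0$ and $b_{ts}=\log A_{ts}$, and take nonzero tokens in $\ker N$. Both layers leave this input unchanged. By (7),

$$J=(I-AD\otimes N)(I+AD\otimes N)=I.$$

**Part (b).** We first find a convex combination of matrix products that vanishes, and then realize it by attention.

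*Step 1: expanding matrices.* We use the construction of Harrow (2007). Kassabov (2007) proved that the symmetric groups have generating sets of bounded size whose Cayley graphs have a uniform spectral gap. Add inverses, pad with copies of the identity to a common size so that the walk is lazy, and take all products of a fixed length. This gives multisets of an absolute size $n_0$ whose average has norm at most $0.01$ in every orthogonal representation without nonzero invariant vectors.

The standard $p$-dimensional representation of $\mathrm{Sym}(p+1)$ is absolutely irreducible, so conjugation by it fixes no nonzero traceless matrix. Take the images of the multiset together with their negatives. We obtain $H_0=2n_0$ orthogonal matrices $\Omega_a\in\mathbb R^{p\times p}$ with

$$\sum_a\Omega_a=0,\qquad\Big\|\frac1{H_0}\sum_a\Omega_aZ\Omega_a^\top\Big\|_F\le0.01\|Z\|_F\quad\text{if }\mathrm{tr}\,Z=0.$$

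*Step 2: a vanishing convex combination.* Let $k=\lceil\log_2p\rceil$, and suppose $\|X_a^i-\Omega_a\|\le0.01$ for all $a$ and $i\le k$. We claim that $0$ lies in the convex hull of the products $X=X^k_{a_k}\cdots X^1_{a_1}$.

Let $\mathbb E$ average over all index sequences, and write $(\cdot,\cdot)$ for the Frobenius inner product. The map $\Phi_i(Z)=H_0^{-1}\sum_aX_a^iZX_a^{i\top}$ has norm at most $1.0201$. It lies within $0.0301$ of the orthogonal projection onto multiples of $I$. So the product of its two largest singular values is at most $1/25$.

That product is the norm of the second exterior power, and is therefore submultiplicative. For $\Phi=\Phi_k\circ\dots\circ\Phi_1$ it follows that

$$\big|(Z',\Phi Z)(I,\Phi I)-(Z',\Phi I)(I,\Phi Z)\big|\le25^{-k}p\,\|Z\|_F\|Z'\|_F.$$

Let $\|U\|_F=1$. Take $Z'=e_ie_{i'}^\top$ and $Z=e_je_{j'}^\top$, multiply the expression inside the absolute value by $U_{ij}U_{i'j'}$, and sum. Since $(\sum|U_{ij}|)^2\le p^2$ and all singular values of $X$ are at least $0.99^k$,

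$$\mathbb E\|X\|_F^2\cdot\mathbb E(U,X)^2\ge\mathrm{tr}\big(U^\top\mathbb E[XX^\top]\,U\,\mathbb E[X^\top X]\big)-25^{-k}p^3\ge0.96^k-25^{-k}p^3.\tag{10}$$

If the claim fails, we can choose $U$ with $(U,X)>0$ for all products. Since $\sum_a\Omega_a=0$, we have $\|\mathbb EX\|\le0.01^k$. Hence

$$\mathbb E(U,X)^2\le\max_X(U,X)\cdot(U,\mathbb EX)\le p\,(1.01\cdot0.01)^k.$$

Also $\mathbb E\|X\|_F^2\le p\cdot1.01^{2k}$, so the left side of (10) is at most $25^{-k}p^2$. This gives $24^k\le2p^3$, contradicting $24^k=3^k8^k\ge3p^3$.

*Step 3: the network.* Fix an isometric embedding $\iota:\mathbb R^p\to\mathbb R^d$ and set $\phi=0$. Start from $V_a^\ell=\iota^\top$ in all layers, $O_a^\ell=\iota$ in odd layers, and $O_a^\ell=\iota\Omega_a$ in even layers. The matrices $V^\ell,O^\ell$ have norm $\sqrt{H_0}$. With the stated probability, all their perturbations have norm at most $3\sigma$.

Set $Q=0$, so that $\Gamma=1$. Give every token the same input $h$, with $\iota^\top h=0$. All tokens then have the same state in each layer, whatever the attention pattern. Call its normalization $x^\ell$ and its scale $\rho^\ell$. Each block moves the state by at most $16w^2\sqrt d$. For $\|h\|$ large enough, we therefore have $\rho^\ell\ge1$ and $\|\iota^\top x^\ell\|\le\sigma\sqrt d$ for all $\ell$.

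Thus $\tilde V_a^\ell=V_a^\ell\Pi_{x^\ell}$ is within $4\sigma$ of $\iota^\top$. The matrices

$$X_a^i=\tilde V_1^{2i+1}O_a^{2i}\tilde V_a^{2i}O_1^{2i-1},\qquad 1\le i\le k,$$

are within $(1+4\sigma)^4-1\le0.01$ of $\Omega_a$. They are defined because $2k+1\le2\log_2d+1\le L$. By Step 2, there are convex coefficients $c(a_1,\dots,a_k)$ for which the combination of their products vanishes.

Use the following tokens, in this order: an idle first token, the nodes of a rooted tree of depth $2k$ listed by level, and a final token $t$. The root is $j$. A node at even level below $2k$ has one child, joined by an edge labeled $1$. A node at odd level has $H_0$ children, joined by edges labeled $1,\dots,H_0$. The leaves correspond to the sequences $(a_1,\dots,a_k)$. Choose the biases so that:

- in layer $\ell\le2k$, each node at level $\ell$ attends to its parent, in the head that labels their edge;
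- in head $1$ of layer $2k+1$, token $t$ attends to the leaves with weights $c$;
- every other attention row is concentrated on the idle token.

This pattern is causal, and the idle token does not depend on $j$. The only paths from $j$ to $t$ follow the tree. Consequently,

$$R_{tj}=\prod_{\ell\le2k+1}\frac1{\rho^\ell}>0,\qquad J_{tj}=R_{tj}\,O_1^{2k+1}\Big(\sum c(a_1,\dots,a_k)X_{a_k}^k\cdots X_{a_1}^1\Big)\tilde V_1^1=0.\qquad\square$$
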